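# A short proof that a mesh refinement heuristic for space mapping samples densely

Claude

*Autonomous unpublished manuscript*

**Abstract**

The phase diagram of a self-assembling system can be mapped by running experiments at the nodes of a triangular mesh and refining the triangles that score highest. Phillips introduced such a heuristic for planar polygonal spaces, using regular refinement and longest-edge bisection. She showed that its queries become dense when the score consists of a normalized area term, with weight bounded away from zero, and bounded additional terms. We give a short, direct proof under the same assumptions. The main observation is that a highest-scoring triangle always has at least a fixed fraction of the largest area in the mesh. One monotone sum and the parallelogram law then finish the argument, without refinement trees or a minimum angle theorem. The proof also shows that after $k$ iterations every point is within distance $O(k^{-1/2})$ of a query.

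*Keywords:* adaptive mesh refinement, dense sampling, longest-edge bisection

## 1. Introduction

The structure formed by a self-organizing system at given parameter values must often be found by a costly experiment or simulation. It is natural to concentrate these queries near phase boundaries and rare phases. A search that does so, however, risks neglecting part of the space forever.

Phillips [1] proposed a heuristic that scores the triangles of a mesh both by their area and by the outcomes at their vertices, and proved that the area term removes this risk. That proof, the only one we know, has four stages. An argument by contradiction, using the gap between the two largest areas and a count of vertices in a forest of refinements, shows that a largest triangle is eventually refined. This is then extended to batches of refinements. A second count shows that every triangle is eventually refined. Finally, small area is converted to small diameter by trigonometry and the minimum angle bound of Rosenberg and Stenger [2, 3].

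Here we replace the first three stages by one estimate. We do not wait for a largest triangle to be selected, because the triangle that is selected is already large enough. Its area falls short of the maximum by at most a constant times the smallest area in the mesh, and hence by at most a constant times its own area.

Related ideas are familiar in other settings. For example, Jones et al. [4] obtain density for the DIRECT algorithm from the subdivision of a largest cell in every iteration, and Morin et al. [5] use the shrinking of refined elements to prove convergence of adaptive finite element methods. Selection within a fixed factor of the best choice is the weak greedy principle of Temlyakov [6], and Pronzato and Zhigljavsky [7] analyze a relaxation of this kind for space-filling designs. Our contribution is to notice that the score of [1] is weakly greedy for area and to base the proof on this fact. For the fourth stage we use a shape measure due to Mirebeau and Cohen [8, Proposition 3.3], and we include their short calculation in full.

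Section 2 describes the heuristic. Section 3 contains the entire proof. Section 4, which the proof does not use, shows two respects in which the conclusions cannot be strengthened. Section 5 concludes.

## 2. The Learning Heuristic

The parameter space is a bounded polygonal region $\Omega\subset\mathbb R^2$ of area $|\Omega|$. A query at a point returns a label.

### 2.1. Mesh Refinement

A *mesh* is a finite set of nondegenerate closed triangles, called *elements*, with disjoint interiors and union $\Omega$. Their vertices are the *nodes*, and every node is queried. We write $A(T)$ for the area of $T$.

A *refinement* replaces one element by $t$ children of equal area, in one of two ways:

- *Regular refinement* joins the three edge midpoints ($t=4$).
- *Longest-edge bisection* joins the midpoint of a longest edge to the opposite vertex ($t=2$).

The search starts from a mesh $\mathcal M_0$. Iteration $k\ge1$ scores the elements of $\mathcal M_{k-1}$ and then performs finitely many refinements to produce $\mathcal M_k$. We require only that **at least one highest-scoring element of $\mathcal M_{k-1}$ is refined**. Any other refinements, such as those that remove hanging nodes, are arbitrary, as is the breaking of ties. This covers both the single selections of [1, Theorem 3.2] and the batches of [1, Corollary 3.3].

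### 2.2. Scoring Function

Let $A_{min}$ be the smallest area in the mesh being scored. The score has the form

$$\lambda(T)=\frac{w_A\,A(T)}{A_{min}}+\beta(T),\qquad w_A>0,\quad 0\le\beta(T)\le W. \tag{1}$$

In [1], $\beta$ is a sum of three label-dependent terms with nonnegative weights,

$$\beta=w_L\frac{N}{N_{max}}+w_F\frac{F}{F_{max}}+w_{MD}M.$$

Here $N$ counts the distinct labels at the vertices of $T$, and $M$ is the indicator of $N>1$. The novelty is $F=\log\sum_{j=1}^3 1/f_j>0$, where the frequency $f_j$ is the fraction of nodes that share the label of vertex $j$. The maxima are taken over the mesh. Each term lies between zero and its weight, so (1) holds with $W=w_L+w_F+w_{MD}$, the bound also used in [1, Eqn. 9]. Nothing else about the labels will be needed.

The weights may change between iterations, provided that one constant $\rho$ satisfies

$$1+W/w_A\le\rho \tag{2}$$

throughout. For fixed weights this follows from $w_A>0$. It also holds whenever $w_A>\gamma>0$ and the other weights stay bounded.

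## 3. Mathematical Analysis

Throughout this section the heuristic runs indefinitely, and (1) and (2) hold. We first bound the areas.

**Theorem 3.1.** *For $k\ge1$, the largest area $a_k$ of an element of $\mathcal M_k$ satisfies*

$$a_k\le\frac{2\rho|\Omega|}{k}.$$

*Proof.* Let $T$ be a highest-scoring element in iteration $i\le k$. It scores at least as much as a largest element of $\mathcal M_{i-1}$, so $w_Aa_{i-1}/A_{min}\le w_AA(T)/A_{min}+W$. Refinement never increases the largest area, and $A_{min}\le A(T)$. Therefore

$$a_k\le a_{i-1}\le A(T)+\frac{W}{w_A}A_{min}\le\rho A(T). \tag{3}$$

Put $\delta=a_k/(2\rho)$. By (3), each of the first $k$ iterations refines an element of area at least $2\delta$.

Consider the following sum over the elements of the current mesh:

$$\Phi=\sum_T\min\{A(T),\delta\},\qquad 0\le\Phi\le|\Omega|.$$

Refining an element of area $A$ changes its contribution from $\min\{A,\delta\}$ to $t\min\{A/t,\delta\}=\min\{A,t\delta\}$. This never lowers $\Phi$, and it raises $\Phi$ by at least $\delta$ when $A\ge2\delta$. Hence $k\delta\le|\Omega|$. ∎

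Next we pass from areas to distances. Let $G(T)$ be the sum of the squared lengths of the two shortest edges of $T$, and set

$$\sigma=\max_{T\in\mathcal M_0}\frac{G(T)}{A(T)}.$$

Up to a constant factor, $G/A$ is the shape measure of [8].

**Theorem 3.2 (Density).** *For $k\ge1$, every point of $\Omega$ is within distance*

$$\sqrt{2\rho\sigma|\Omega|/k}$$

*of a node of $\mathcal M_k$. Consequently the queries are dense in $\Omega$, and every region with nonempty interior is eventually sampled.*

*Proof.* The ratio $G/A$ never increases from an element to a child. For regular refinement this holds by similarity. For bisection, let $u$ and $v$ be the vectors along the two uncut edges, starting at their common vertex, so that $G(T)=|u|^2+|v|^2$. Each child $T'$ has the median and half of the cut edge as two of its edges. Thus

$$G(T')\le\left|\frac{u+v}{2}\right|^2+\left|\frac{u-v}{2}\right|^2=\frac{G(T)}{2},$$

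while $A(T')=A(T)/2$. It follows that $G(T)\le\sigma a_k$ for every $T\in\mathcal M_k$.

The closed disk of radius $\sqrt{G(T)}$ centered at the common vertex of the two shortest edges contains all three vertices of $T$, and so contains $T$. Every point of $\Omega$ is therefore within $\sqrt{\sigma a_k}$ of a node. Now apply Theorem 3.1. ∎

This completes the proof of density. The statements about the order of refinement in [1] (Theorem 3.2, Corollary 3.3 and Theorem 3.6 there) were not needed, but they follow at once. List the refined elements in order as $s_1,s_2,\dots$. The *Largest Triangle Condition* of [1] asks that, for each $j$, some largest element present after refining $s_j$ be refined within a finite number $K$ of further steps. As in the proof in [1], $K$ may depend on the current mesh.

**Corollary 3.3.** *Every element $T$ that ever appears is refined during the first $\lfloor2\rho|\Omega|/A(T)\rfloor+1$ iterations. In particular, the Largest Triangle Condition holds.*

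*Proof.* For $k=\lfloor2\rho|\Omega|/A(T)\rfloor+1$, Theorem 3.1 gives $a_k<A(T)$. So $T$ is absent from the end of iteration $k$ onward, and must have been refined by then. These $k$ iterations contain finitely many refinements. ∎

To make $K$ explicit, suppose that each iteration has at most $B$ refinements. A largest element of a mesh with $n$ elements has area at least $|\Omega|/n$, so it waits at most $B(2\rho n+1)$ steps.

## 4. Examples

### 4.1. Bounded Batches

Suppose that $\mathcal M_0$ has $n_0$ nodes and each iteration has at most $B$ refinements. Then $\mathcal M_k$ has at most $n_0+3Bk$ nodes. If disks of radius $h$ about these nodes cover $\Omega$, then $\pi h^2(n_0+3Bk)\ge|\Omega|$. For bounded batches, the order $k^{-1/2}$ in Theorem 3.2 is therefore the best possible.

### 4.2. A Single Straight Boundary

The number $K$ in the Largest Triangle Condition cannot in general be independent of the current mesh. Let $\mathcal M_0$ be a single triangle. Separate two labels by the line parallel to its base at one third of its height. No node ever lies on this line, since nodes lie at dyadic fractions of the height. Call an element *mixed* if it meets the line. Take $w_A=1$, $w_{MD}=13$ and $w_L=w_F=0$, and let each iteration consist of one regular refinement.

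An element has *level* $m$ if its area is $4^{-m}|\Omega|$. Say that the mesh is in *state* $m$ if all elements have level $m+1$, except possibly for unmixed elements of level $m$. The first refinement produces state $0$.

In state $m$, the mixed elements score 14 and all others score at most 4, so a mixed element is refined. After this, mixed elements of level $m+1$ score 17, elements of level $m$ score 16, and all others score at most 14. The search therefore refines all mixed elements of level $m+1$, then all elements of level $m$, and arrives at state $m+1$.

On arrival at state $m\ge1$, the element at the apex has level $m$. Thus the largest elements have level $m$, and all of them wait until every mixed element of level $m+1$ has been refined. These mixed elements cover a fixed segment and have diameter $2^{-m-1}\operatorname{diam}\Omega$, so their number tends to infinity with $m$.

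## 5. Conclusions

Under assumptions (1) and (2), the heuristic of [1] refines, in every iteration, a triangle whose area is comparable to the largest. This forces the largest area to decay as $O(1/k)$. For regular refinement and longest-edge bisection in the plane, the parallelogram law turns this into a bound of $O(k^{-1/2})$ on the distance to the nearest query. The labels play no part in the argument, so the guarantee persists when the label-dependent terms are replaced by any others that satisfy (1) and (2).
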